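\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{lemmaappendix}{Lemma}[subsection]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\def\proof{\par\noindent\hspace{1em}{\itshape Proof: }}
\def\endproof{\hspace*{\fill}$\blacksquare$\par}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Gt}{\tilde{G}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\LARGE \bf Decentralized Feedback Optimization via Periodic Relaying: \\ Stability and Minimal Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
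\maketitle

\begin{abstract}
Feedback optimization uses output measurements to steer a plant to the minimizer of a steady-state objective. When coupled agents cannot communicate, time-invariant local controllers settle at sub-optimal points. We ask how much time variation is needed to remove this loss. We consider stable linear plants with $N$ scalar agents, constant disturbances, and smooth, strongly convex, separable objectives. The controllers are smooth, local and periodic, and are designed offline from the exact model. For an open and dense set of stable plants, the shortest period that brings the worst-case steady-state cost arbitrarily close to the centralized optimum is $(1+o(1))\sqrt{N}$. The same holds for generic plants of any fixed order at least $2N^{3/2}$. For generic plants of lower order and $N\geq4$, this period lies between $(N/4)^{1/3}$ and $2\sqrt{N}+7$. The upper bounds come from a controller that relays gradients through the plant on a small ripple and converges linearly without any weak-coupling condition. On a family of random plants, no controller of period $o(\sqrt{N/\ln N})$ improves asymptotically on the diagonal approximation of the sensitivity matrix.
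\end{abstract}

\section{Introduction}
Power grids, process plants and other networked systems should be operated at steady states that are economical for the network as a whole. The best steady state depends on disturbances that are rarely measured. Feedback optimization deals with this by running a gradient iteration in closed loop, with measured outputs in place of predicted ones \cite{hauswirth}. The iteration multiplies the gradients of the output costs by the transposed sensitivity matrix. Each agent therefore needs information from every agent that it affects. Distributed implementations supply such information through a communication network \cite{wang2024}.

Wang, He, Belgioioso, Bolognani and D\"orfler \cite{wang2023} removed the communication by keeping only the diagonal of the sensitivity matrix. They showed that, under weak coupling, the resulting controller converges to a Nash equilibrium, and they bounded its distance to the optimum. A related limitation is known in voltage regulation, where a broad class of local controllers can fail to reach a feasible point \cite{bolognani}. These results leave open how much of the loss is caused by the missing communication and how much by the form of the controller.

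It has long been understood that agents can signal to each other through the plant \cite{witsenhausen}. Periodic controllers use this effect to remove decentralized fixed modes \cite{anderson,khargonekar} and to approach the centralized linear quadratic cost \cite{miller}. Payoff-based learning uses it to reach efficient outcomes in finite games \cite{marden}. For a large network, the question is how the required time variation grows with the number $N$ of agents. If the agents signal in turn, one round takes $N$ samples. To our knowledge, the shortest period that suffices for optimality has not been determined.

We answer this question for generic stable linear plants of high order, and we give polynomial bounds for every order. We assume constant disturbances, noise-free measurements, a common clock and offline knowledge of the model. The lower bounds cover all continuously differentiable periodic local controllers with an exponentially stable periodic steady state, whatever their state dimension. For generic plants of order at least $2N^{3/2}$, every period below $\sqrt{N}$ leaves a positive gap to the optimum, while a period of $(1+o(1))\sqrt{N}$ makes the gap arbitrarily small. For generic plants of any order, including the two plant models of \cite{wang2023}, an explicit design has period at most $2\sqrt{N}+7$, and a period above $(N/4)^{1/3}$ is necessary. We also exhibit random plants on which the controller of \cite{wang2023} is asymptotically optimal among all controllers of period $o(\sqrt{N/\ln N})$.

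Several of our tools come from other areas. The explicit design adapts zero-forcing relaying, in which about $q^2$ relays serve $q$ pairs of wireless users \cite{wittneben,gou}. Computing linear maps in networks is studied in \cite{segarra,kar}, where the nodes exchange messages. Linearizing at a zero of a map and then rescaling is a device from real pole placement \cite{xwang,rosenthal}, and proving a generic rank by splitting and specialization is familiar from tensor rank \cite{abo}. There are two main new arguments. One is a recursion that finds real, stable relay gains with asymptotically no more parameters than equations. The other is a lower bound that remains valid when the plant itself applies the matrix whose transpose is needed.

\section{Preliminaries and Problem Formulation}
\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and its induced norm. For matrices, $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}_F$ are the Frobenius inner product and norm, and $X[\mc{I},\mc{J}]$ is the submatrix with rows $\mc{I}$ and columns $\mc{J}$. The transpose is $X^\top$, whereas $X^T$ is the $T$-th power. The value of agent $i$'s signal at time $k$ is $u_{i,k}$. A property of finitely many real parameters is \emph{generic} if it holds outside the zero set of a nonzero polynomial.

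\subsection{Problem Formulation}
Consider the linear time-invariant plant
\begin{equation}
\label{plant}
\begin{split}
x_{k+1}&=Ax_k+Bu_k,\\
y_k&=Cx_k+Du_k+d,
\end{split}
\end{equation}
where $x\in\bb{R}^n$, $u,y\in\bb{R}^N$, the matrix $A$ is Schur stable, and $d\in\bb{R}^N$ is constant and unknown. Agent $i$ sets $u_i$ and measures $y_i$. Let $G(z)=C(zI-A)^{-1}B+D$, and let $H=G(1)$ be the sensitivity matrix. The cases $n=0$ and $n=N$ are the algebraic and the dynamic plant of \cite{wang2023}. Genericity for plants of order $n$ refers to the entries of $(A,B,C,D)$.

The optimal steady state $(u^*,y^*)$ and its cost are given by
\begin{equation}
\label{problem}
\Phi^*(d)=\min\{\Phi(u,y): y=Hu+d\},
\end{equation}
where $\Phi(u,y)=\Phi^{(1)}(u)+\Phi^{(2)}(y)$, with $\Phi^{(1)}(u)=\sum_i\Phi_i^{(1)}(u_i)$ and $\Phi^{(2)}(y)=\sum_i\Phi_i^{(2)}(y_i)$.

\begin{assumption}
\label{assumption}
Each function $\Phi_i^{(1)}$ and $\Phi_i^{(2)}$
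\begin{enumerate}
\item is twice continuously differentiable, with second derivative in $[m,L]$, where $m>0$;
\item has its minimum at $0$, with value $0$ and second derivative $1$ there.
\end{enumerate}
\end{assumption}
The first condition is that of \cite{wang2023} with one more derivative. The second only fixes the zero of the cost and the origin and unit of each signal.

A \emph{$T$-periodic local controller} has the form
\begin{equation}
\label{class}
\xi_{i,k+1}=F_{i,k}(\xi_{i,k},y_{i,k}),\qquad u_{i,k}=U_{i,k}(\xi_{i,k}).
\end{equation}
The states $\xi_i$ may have any finite dimension. The maps $F_{i,k}$ and $U_{i,k}$ are continuously differentiable and $T$-periodic in $k$. They may depend on the whole plant and objective, but not on $d$. The controller is \emph{admissible} if, for every $d$, the closed loop has a $T$-periodic trajectory that is locally exponentially stable and attracts all trajectories. Let $\bar\Phi(d)$ be the average of $\Phi(u_k,y_k)$ over one period of that trajectory. The \emph{price of decentralization} at period $T$ and the \emph{minimal period} are
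\begin{equation}
\label{price}
\rho_T=\inf\,\sup_{d\neq0}\frac{\bar\Phi(d)}{\Phi^*(d)},\qquad T^*=\min\{T:\rho_T=1\}.
\end{equation}
The infimum runs over all admissible $T$-periodic local controllers, and $\min\emptyset=\infty$. Jensen's inequality gives $\rho_T\geq1$. Our goal is to determine $T^*$.

\section{Design of the Periodic Controller}
Gradient-based feedback optimization uses the update
\begin{equation}
\label{gradient}
u_{k+1}=u_k-\eta\big(\nabla\Phi^{(1)}(u_k)+H^\top\nabla\Phi^{(2)}(y_k)\big).
\end{equation}
The decoupled controller of \cite{wang2023} replaces $H^\top$ by its diagonal and has period $1$. We instead let the plant form the product $H^\top\nabla\Phi^{(2)}(y)$, using frequencies other than zero.

\subsection{Periodic Controller}
Let $\psi_k\in\bb{R}^{T-1}$ collect the waveforms $\sqrt2\cos(2\pi tk/T)$ and $-\sqrt2\sin(2\pi tk/T)$ for the integers $1\leq t<T/2$, together with $(-1)^k$ if $T$ is even. We call each $t$ a \emph{tone} and each waveform a \emph{channel}. Over one period, $\psi_k$ averages to $0$ and $\psi_k\psi_k^\top$ averages to $I$.

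Every $T$-periodic input can be written as $u_{i,k}=\bar u_i+\psi_k^\top\tilde u_i$, with mean $\bar u\in\bb{R}^N$ and ripple $\tilde u\in\bb{R}^{N(T-1)}$. The periodic response of \eqref{plant} satisfies
\begin{equation}
\label{lifted}
\bar y=H\bar u+d,\qquad \tilde y=\Gt\tilde u.
\end{equation}
The matrix $\Gt$ couples agents but not tones. On the two channels of tone $t$ it acts as
\begin{equation*}
\begin{bmatrix}\re G_t&-\im G_t\\ \im G_t&\re G_t\end{bmatrix},\qquad G_t=G(e^{2\pi\mathrm{i}t/T}),
\end{equation*}
and on the channel $(-1)^k$ it acts as $G(-1)$.

Agent $i$ stores a sending vector $s_i\in\bb{R}^{T-1}$, a relay matrix $M_i\in\bb{R}^{(T-1)\times(T-1)}$ and a receiving vector $r_i\in\bb{R}^{T-1}$. It also keeps the states $\bar u_i\in\bb{R}$ and $v_i\in\bb{R}^{T-1}$. During one period it applies
\begin{subequations}
\label{controller}
\begin{equation}
u_{i,k}=\bar u_i+\varepsilon\psi_k^\top v_i,
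\end{equation}
where $\varepsilon>0$, and it accumulates $\bar y_i=\frac1T\sum_ky_{i,k}$ and $w_i=\frac1{\varepsilon T}\sum_k\psi_ky_{i,k}$. At the end of the period it updates
\begin{align}
v_i^+&=(1-\eta)v_i+\eta\big(s_i\nabla\Phi_i^{(2)}(\bar y_i)+M_iw_i\big),\\
\bar u_i^+&=\bar u_i-\eta^2\big(\nabla\Phi_i^{(1)}(\bar u_i)+r_i^\top w_i\big).
\end{align}
\end{subequations}
With the running sums included in the state, this controller has the form \eqref{class}. Let $S=\diag(s_i)$, $M=\diag(M_i)$ and $R=\diag(r_i^\top)$. These matrices couple channels but not agents. We require
\begin{equation}
\label{design}
R\Gt(I-M\Gt)^{-1}S=H^\top,\qquad M\Gt\text{ Schur stable}.
\end{equation}
The objective does not enter this condition.

\subsection{The Plant as a Relay Network}
We first solve \eqref{design} explicitly. Let
\begin{equation*}
q=\lfloor\sqrt N\rfloor,\qquad p=\lceil N/(2q)\rceil,\qquad T_0=4p+1,
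\end{equation*}
and take $T=T_0$. Divide the agents into $2p$ groups of size at most $q$. The first $p$ tones provide $2p$ sending channels, and the other $p$ tones provide $2p$ receiving channels. For an agent in group $c$, let $s_i$ and $r_i$ be the unit vectors of the $c$-th sending channel and the $c$-th receiving channel. Let each $M_i$ have nonzero entries only from sending channels to receiving channels. Then $R\Gt S=0$ and $(M\Gt)^2=0$, so \eqref{design} becomes a linear equation in $M$:
\begin{equation}
\label{linear}
R\Gt M\Gt S=H^\top.
\end{equation}
In this scheme the members of a group send simultaneously. All $N$ agents retransmit the mixtures that they measure, with gains that make the right combinations arrive at the receivers.

\begin{lemma}
\label{lemma: explicit}
Let $N\geq4$ and $n\geq0$. Then $T_0\leq2\sqrt N+7$, and for a generic plant of order $n$ the equation \eqref{linear} is solvable for every right-hand side.
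\end{lemma}
\begin{proof}
See Appendix \ref{app: explicit}.
\end{proof}

This design uses one quarter of the entries of each $M_i$. To halve the period, almost every channel must be used in both directions at once. The equation in \eqref{design} is then nonlinear, and counting parameters does not guarantee a real solution, let alone a stable one. Such solutions nevertheless exist.

\begin{lemma}
\label{lemma: sharp}
For every $\delta>0$ there is an $N_0$ with the following property. For each $N\geq N_0$ there is an odd $T\leq(1+\delta)\sqrt N$ such that, for generic $G_1,\dots,G_{(T-1)/2}\in\bb{C}^{N\times N}$ and every $H\in\bb{R}^{N\times N}$, condition \eqref{design} has a real solution $(S,M,R)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app: sharp}.
\end{proof}

\section{Performance Analysis}
We first show that \eqref{design} gives a stable closed loop and removes the price of decentralization. We then turn to limits that apply to all admissible controllers.

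\subsection{Closed-Loop Stability}
\begin{theorem}
\label{theorem: stability}
Let Assumption \ref{assumption} and \eqref{design} hold, and let $\varepsilon>0$. There is an $\eta^*>0$ such that the controller \eqref{controller} is admissible for all $\eta\in(0,\eta^*)$. For every $d$ and every initial state, the closed loop converges at a linear rate to a periodic trajectory with mean $(u^*,y^*)$. Moreover,
\begin{equation}
\label{ripple cost}
\bar\Phi(d)\leq(1+c_0\varepsilon^2)\Phi^*(d),
\end{equation}
where $c_0$ does not depend on $\varepsilon$, $\eta$ or $d$. In particular, $\rho_T=1$.
\end{theorem}
\begin{proof}
See Appendix \ref{app: stability}.
\end{proof}

\begin{remark}
No bound on the coupling is needed. The mean is exactly optimal, and the excess cost in \eqref{ripple cost} is due to the ripple alone. However, $\eta^*$ depends on $\varepsilon$ and on the coefficients. We make no claim that the convergence rate or the sensitivity to noise and model errors is uniform in $N$ or $\varepsilon$.
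\end{remark}

\subsection{The Minimal Period}
For small disturbances, every admissible controller acts on the means like a matrix gain with few parameters. Let $\mc{K}(\Gt)$ be the set of matrices
\begin{equation}
\label{effective}
K=\Lambda+R\Gt(I-M\Gt)^{-1}S,
\end{equation}
where $\Lambda$ is diagonal, $S,M,R$ are block diagonal as above, and $I-M\Gt$ is invertible. The parameter $\theta=(\Lambda,S,M,R)$ has $NT^2$ real entries. Let $P$ be the orthogonal projector onto $\{(-H^\top y,y):y\in\bb{R}^N\}$, and define
\begin{equation*}
\varrho(K)=\sup_{y\neq0}\frac{\norm{(Ky,y)}^2}{\norm{P(Ky,y)}^2}\in[1,\infty].
\end{equation*}

\begin{lemma}
\label{lemma: reduction}
Under Assumption \ref{assumption}, $\rho_T\geq\inf_{K\in\mc{K}(\Gt)}\varrho(K)$. If $\rho_T=1$, then $-H^\top$ lies in the closure of $\mc{K}(\Gt)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app: reduction}.
\end{proof}

For $T=1$, the set $\mc{K}(\Gt)$ consists of the diagonal matrices. Hence $\rho_1>1$ whenever $H$ is not diagonal, and no admissible time-invariant redesign removes the loss found in \cite{wang2023}. Our main result locates the period at which the loss disappears.

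\begin{theorem}
\label{theorem: main}
Let Assumption \ref{assumption} hold.
\begin{enumerate}
\item For every $\delta\in(0,1)$ there is an $N_0$, depending only on $\delta$, such that for $N\geq N_0$ and $n\geq2N^{3/2}$ a generic plant of order $n$ satisfies
\begin{equation}
\label{sharp}
\sqrt N\leq T^*\leq(1+\delta)\sqrt N.
\end{equation}
For $N\geq N_0$, \eqref{sharp} also holds on a subset of the stable plants of unrestricted order that is open and dense in the $\mc{H}_\infty$ norm.
\item For every $N\geq4$ and $n\geq0$, a generic plant of order $n$ satisfies
\begin{equation}
\label{all orders}
(N/4)^{1/3}<T^*\leq2\sqrt N+7.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app: main}.
\end{proof}

\begin{remark}
The lower bound in \eqref{sharp} compares $NT^2$ parameters with the $N^2$ entries of $H$. This requires that $H$ can vary while $\Gt$ stays fixed, which is the reason for the condition on $n$. For $n=0$, every channel applies $H$ itself, and a single channel realizes $K=H$. The obstacle behind \eqref{all orders} is that the optimum needs the transpose. We do not know the exact growth of $T^*$ for $n=0$ or $n=N$.
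\end{remark}

\subsection{Sub-optimality at Short Periods}
Theorem \ref{theorem: main} does not say how large the gap is below the minimal period. We now show that it can be as large as for a decoupled controller. Fix $h\in\bb{R}$ and $\tau\in(0,1]$ with $|h|\tau<1$. Let $O$ be a uniformly distributed orthogonal $N\times N$ matrix, and let
\begin{equation}
\label{ensemble}
H=(hI+\tau O)(I-h\tau O)^{-1}.
\end{equation}
Here $h$ is the nominal local sensitivity and $\tau$ measures the coupling.

\begin{theorem}
\label{theorem: gap}
Let $N\geq4$, $T\geq1$ and $\Phi(u,y)=\frac12(\norm{u}^2+\norm{y}^2)$. Consider a random stable plant whose sensitivity matrix is \eqref{ensemble} and whose matrix $\Gt$ is independent of $O$. With probability at least $1-N^{-N}$,
\begin{equation}
\label{gap}
\frac{1+\tau^2}{1+10\tau T\sqrt{(\ln N)/N}}\leq\rho_T\leq1+\tau^2.
\end{equation}
The ratio $1+\tau^2$ is attained by \eqref{gradient} with $hI$ in place of $H^\top$ and a small step size.
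\end{theorem}
\begin{proof}
See Appendix \ref{app: gap}.
\end{proof}

\begin{remark}
The matrix \eqref{ensemble} has bounded norm, and its law is invariant under orthogonal conjugation. Concentration on the sphere and equidistribution of the eigenvalues of $O$ \cite{meckes} therefore give $\max_i|H_{ii}-h|\to0$ in probability as $N\to\infty$. Since $(I+hH)^{-1}$ is uniformly bounded, the controller of \cite{wang2023} has worst-case ratio $1+\tau^2+o(1)$. On these plants it is thus asymptotically optimal among admissible controllers of period $o(\sqrt{N/\ln N})$, although it uses only the diagonal of the model.
\end{remark}

\section{Examples}
The following examples are analytical. The first two show that genericity cannot be dropped from either side of \eqref{all orders}.

The algebraic model of the direct current grid in \cite{wang2023} has $G(z)=H=H^\top$. Condition \eqref{design} holds with $T=2$, $S=R=I$ and $M=0$. Hence $T^*\leq2$ for every network size, and these coefficients do not depend on the grid.

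Next, let $G(z)$ be lower triangular and let $H$ not be diagonal. If the coordinates are ordered by agent, all factors in \eqref{effective} are block lower triangular. Thus $K$ is lower triangular, while $H^\top$ is not. Lemma \ref{lemma: reduction} gives $T^*=\infty$.

Finally, let $G(z)=D_0+\phi(z)(H-D_0)$, with $H$ as in \eqref{ensemble} and an independent standard Gaussian matrix $D_0$. Let $\phi$ be a stable scalar filter with $\phi(1)=1$ that vanishes at all other roots of unity of order at most $T_0$. For $T\leq T_0$, the matrix $\Gt$ is that of the algebraic plant $D_0$. Lemma \ref{lemma: explicit} and Theorem \ref{theorem: stability} give $\rho_{T_0}=1$ almost surely. For the quadratic objective, Theorem \ref{theorem: gap} gives $\rho_T\to1+\tau^2$ in probability if $T=o(\sqrt{N/\ln N})$. The whole loss is therefore removed between periods of order $\sqrt{N/\ln N}$ and $\sqrt N$.

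The slow lag $\phi(z)=(1-a)/(z-a)$, with $a<1$ close to $1$, gives a plant of order $N$. Subtracting a finite impulse response filter creates the required zeros and keeps $\phi(1)=1$. For fixed $N$, the norm of this filter tends to zero as $a\to1$. So the lower bound in \eqref{gap} also applies to these plants of order $N$, for any controller whose guarantee must survive that small perturbation.

\section{Conclusion}
We studied the period that smooth local controllers need in order to approach the centralized steady-state optimum without communication, given an exact model and constant disturbances. For generic plants of order at least $2N^{3/2}$, this period is asymptotic to $\sqrt N$. For generic plants of any order, it lies between $(N/4)^{1/3}$ and $2\sqrt N+7$. A controller that relays gradients through the plant attains the upper bounds at any coupling strength. On a family of random plants, sensitivity decoupling remains asymptotically optimal for all periods $o(\sqrt{N/\ln N})$. The exact growth rate for plants of low order and the effect of measurement noise remain open.

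\appendix
We use the following standard facts about semialgebraic sets and maps \cite{bcr,vdd}.
\begin{itemize}
\item[(S1)] A set defined by polynomial inequalities and quantifiers over the reals is semialgebraic. Closures and semialgebraic images do not increase dimension.
\item[(S2)] A semialgebraic set either contains an open cube or lies in the zero set of a nonzero polynomial.
\item[(S3)] A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is continuously differentiable outside a closed null set.
\item[(S4)] For a semialgebraic family of functions on an interval, there is a $\kappa$ such that each member is continuous and monotone on each of at most $\kappa$ subintervals, which cover all but finitely many points.
\end{itemize}

\subsection{Proof of Lemma \ref{lemma: explicit}}
\label{app: explicit}
Since $N\leq q^2+2q$, we have $p\leq(q+3)/2$ and $T_0\leq2q+7$.

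The coefficients of the linear map $M\mapsto R\Gt M\Gt S$ are rational in $(A,B,C,D)$. It thus suffices to find one plant for which the map is onto. Take $A=0$ and $B=0$, so that every channel applies $D$. For two groups $\mc{I}$ and $\mc{J}$, the corresponding block of $R\Gt M\Gt S$ is
\begin{equation}
\label{block}
\sum_{a=1}^N\mu_aD[\mc{I},a]\,D[a,\mc{J}],
\end{equation}
where $\mu_a$ is the entry of $M_a$ from the sending channel of $\mc{J}$ to the receiving channel of $\mc{I}$. Different blocks use different entries. It is enough to find, for each block, one $D$ that makes \eqref{block} onto as a function of $\mu$. A generic $D$ then does so for all blocks.

Since $q\geq2$ and $2q\leq N$, we may enlarge the groups so that $|\mc{I}|=|\mc{J}|=q$ and they remain equal or disjoint. If they are equal, let $D[\mc{I},\mc{I}]=I$. If they are disjoint, let $D[\mc{I},\mc{I}]=D[\mc{I},\mc{J}]=I$ and let $D[\mc{J},\mc{J}]$ be a cyclic shift. In both cases, the matrices $D[\mc{I},a]D[a,\mc{J}]$ with $a\in\mc{I}\cup\mc{J}$ are distinct matrix units. For every other $a$, the two factors are still free and can produce any matrix unit. As $q^2\leq N$, all $q^2$ matrix units can be obtained.

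\subsection{Proof of Lemma \ref{lemma: sharp}}
\label{app: sharp}
In this proof, $K=R\Gt(I-M\Gt)^{-1}S$. We look for real coefficients at which $K=0$ and the derivative $\partial_MK$ is onto. We construct them for subproblems of increasing size.

A \emph{task} $(\mc{W},\mc{I},\mc{J})$ consists of a nonempty set $\mc{W}$ of tones, a set $\mc{I}$ of receivers and a set $\mc{J}$ of senders. An agent may be both a receiver and a sender. For a task, we keep only the $2|\mc{W}|$ channels of its tones, the vectors $r_i$ with $i\in\mc{I}$, and the vectors $s_j$ with $j\in\mc{J}$. All $N$ agents keep their relay matrices on these channels. Thus $K$ has size $|\mc{I}|\times|\mc{J}|$.

Let $g$ collect the entries of $\re G_t$ and $\im G_t$ for $t\in\mc{W}$. Then $K$ is a rational function of $(g,S,M,R)$ with real coefficients. We allow all these variables to take complex values, and define
\begin{equation*}
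\mc{Z}=\{\det(I-M\Gt)\neq0,\ K=0,\ \partial_MK\text{ is onto}\}.
\end{equation*}
By the implicit function theorem, $\mc{Z}$ is a complex manifold. We need two facts.
\begin{itemize}
\item[(C1)] In a connected complex manifold, the complement of a proper closed analytic subset is connected.
\item[(C2)] For a connected component of $\mc{Z}$, or a product of such components, the real points outside a proper closed analytic subset are dense among all real points.
\end{itemize}
The first is standard. For the second, near a real point the manifold is a graph over some of the coordinates, and real values of these coordinates give real points. A holomorphic function that vanishes on a real open set in this chart vanishes near that set. An analytic subset with an interior point is the whole connected manifold.

\emph{Step 1: Special points of $\mc{Z}$.}
An \emph{assignment} gives each sender one channel and each receiver one channel. Let $\alpha$ and $\beta$ be the largest numbers of senders and of receivers on a channel. The assignment is \emph{light} if
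\begin{equation}
\label{light}
(\alpha+4)(\beta+4)\leq N.
\end{equation}
Its \emph{base set} $\mc{A}$ is the affine space defined by three conditions. First, $M=0$. Second, each $s_j$ and $r_i$ is the unit vector of the assigned channel. Third, $\re G_t[i,j]=\im G_t[i,j]=0$ whenever receiver $i$ and sender $j$ are both assigned to tone $t$. On $\mc{A}$ we have $K=R\Gt S=0$.

Call two assignments \emph{neighbors} if they differ only for at most two senders, or only for at most two receivers. We claim that, for a light assignment, $\mc{A}\cap\mc{Z}$ contains a point that also has the zero entries of $g$ prescribed by any given neighbor.

Take $\im G_t=0$ for all $t$. Consider a channel $c$ of tone $t$ and a channel $c'$ of tone $t'$. For a sender $j$ on $c$ and a receiver $i$ on $c'$, the derivative of $K[i,j]$ in the direction $\dot M$ is
\begin{equation}
\label{derivative}
\sum_{a=1}^NG_{t'}[i,a]\,\dot M_a[c',c]\,G_t[a,j].
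\end{equation}
Let $\mc{E}$ consist of the agents assigned to $t$ or $t'$ and the agents that the neighbor moves. Then $|\mc{E}|\leq4\alpha+4\beta+2$, and every prescribed zero of $G_t$ or $G_{t'}$ has both indices in $\mc{E}$. By \eqref{light}, we can choose distinct agents $a(i,j)\notin\mc{E}$ for the at most $\alpha\beta$ pairs $(i,j)$. Set $G_{t'}[i,a(i,j)]=G_t[a(i,j),j]=1$ and all other entries to zero. Then \eqref{derivative} equals $\dot M_{a(i,j)}[c',c]$, also when $t=t'$. So this block of $\partial_MK$ is onto. Different pairs $(c',c)$ use different entries of $\dot M$. Generic real matrices with the prescribed zeros make all blocks onto at once, which proves the claim.

\emph{Step 2: All light assignments lead to the same component.}
By Step 1 and (C1), $\mc{A}\cap\mc{Z}$ is nonempty and connected for each light assignment. Consider two light neighbors. Let $\mc{A}'$ be the affine space in which $M=0$, the variable $g$ has the zeros of both assignments, and $(S,R)$ runs over the line through its two assigned values. Only one of $S$ and $R$ varies along this line, so $K=0$ on $\mc{A}'$. By Step 1 and (C1), $\mc{A}'\cap\mc{Z}$ is connected and meets both base sets. Hence the two neighbors lead to the same connected component of $\mc{Z}$.

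Any two light assignments are joined by a chain of light neighbors. Indeed, moving senders from a most loaded channel to a least loaded one balances the loads to within one without increasing $\alpha$. Further moves of this kind reach any balanced vector of loads. Exchanges of two senders then reach any assignment with these loads. The same applies to receivers.

Thus a task that has a light assignment has a distinguished component $\mc{Z}_0$ of $\mc{Z}$, which contains $\mc{A}\cap\mc{Z}$ for all light assignments. We call such a task \emph{solvable} if, for a dense set of real $g$, there is a real point $(g,S,M,R)\in\mc{Z}_0$ with $\norm{M\Gt}<1$. If $\mc{I}$ or $\mc{J}$ is empty, then $\mc{Z}=\{\det(I-M\Gt)\neq0\}$ is connected, and $M=0$ shows that the task is solvable.

\emph{Step 3: Merging.}
Consider two solvable tasks with disjoint tone sets, disjoint receiver sets and disjoint sender sets. Suppose that they have assignments whose union is light. We show that the union of the tasks is solvable.

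Let $\mc{Z}_0^1$ and $\mc{Z}_0^2$ be the two distinguished components. Embed $\mc{Y}=\mc{Z}_0^1\times\mc{Z}_0^2$ in the variables of the union by setting all cross entries of $S$, $M$ and $R$ to zero. Then $K=0$ on $\mc{Y}$. At any point with zero cross entries, $\partial_MK$ splits into four maps that use separate blocks of $\dot M$. Two of them are the derivatives for the two smaller tasks.

Let $\mc{U}$ be the part of $\mc{Y}$ where $\partial_MK$ is onto, so that $\mc{U}\subseteq\mc{Z}$. Take a point of $\mc{A}\cap\mc{Z}$ for the union assignment. Its two halves lie in the base sets of two light assignments, and by the splitting their derivatives are onto. This point therefore belongs to $\mc{U}$, and it also belongs to $\mc{Z}_0$. By (C1), $\mc{U}$ is connected, so $\mc{U}\subseteq\mc{Z}_0$.

The two tasks involve separate coordinates of $g$. Hence, over any nonempty open set of real $g$, there is a real point of $\mc{Y}$ with $\norm{M\Gt}<1$. By (C2), arbitrarily close to it there is a real point of $\mc{U}$. This proves solvability.

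\emph{Step 4: Recursion.}
Fix an integer $\ell\geq1$ and let
\begin{equation*}
\gamma_l=\frac{l(l+1)}{(l+2)(l+3)},\qquad l=0,\dots,\ell.
\end{equation*}
For $N$ large in terms of $\ell$, we prove the following by induction on $l$. Let $\alpha,\beta\in[0,2^{\ell-l}\sqrt N]$ be multiples of $(l+1)!$ with $\alpha\beta\leq\gamma_lN$. Then a task is solvable if $2^l$ divides $|\mc{W}|$ and
\begin{equation*}
|\mc{J}|\leq2|\mc{W}|\alpha,\qquad|\mc{I}|\leq2|\mc{W}|\beta.
\end{equation*}

For $l=0$, one of $\mc{I}$ and $\mc{J}$ is empty. A light assignment exists once $4(2^\ell\sqrt N+4)\leq N$, so the task is solvable.

For $l\geq1$, put $\alpha_\pm=(1\pm\frac2{l+1})\alpha$ and $\beta_\pm=(1\pm\frac2{l+1})\beta$. These are multiples of $l!$ in $[0,2^{\ell-l+1}\sqrt N]$. They satisfy
\begin{align*}
\alpha_+\beta_-=\alpha_-\beta_+&\leq\frac{(l+3)(l-1)}{(l+1)^2}\gamma_lN=\gamma_{l-1}N,\\
\alpha_+\beta_+&\leq\Big(1-\frac2{(l+1)(l+2)}\Big)N.
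\end{align*}
Divide the tones into two halves. Since $\alpha_++\alpha_-=2\alpha$ and $\beta_++\beta_-=2\beta$, there is an assignment with loads at most $(\alpha_+,\beta_-)$ on the first half and at most $(\alpha_-,\beta_+)$ on the second. The two resulting tasks are solvable by induction. The whole assignment has loads at most $(\alpha_+,\beta_+)$. It is light once
\begin{equation*}
2^{\ell+3}\sqrt N+16\leq\frac{2N}{(\ell+1)(\ell+2)}.
\end{equation*}
Step 3 completes the induction.

\emph{Step 5: Conclusion.}
Let $\alpha=\beta$ be the largest multiple of $(\ell+1)!$ that does not exceed $\sqrt{\gamma_\ell N}$. Let $|\mc{W}|$ be the smallest multiple of $2^\ell$ with $2|\mc{W}|\alpha\geq N$, and let $T=2|\mc{W}|+1$. Then $T/\sqrt N\to\gamma_\ell^{-1/2}$ as $N\to\infty$. We choose $\ell$ so that this limit is below $1+\delta$.

By Step 4, the task in which all agents send and receive is solvable. So the set of real $g$ that admit a real point of $\mc{Z}$ with $\norm{M\Gt}<1$ is dense. It is semialgebraic, and by (S2) it contains every generic $g$. At such a point, $K=0$ and $\partial_MK$ is onto. Small real changes of $M$ therefore produce every sufficiently small matrix while keeping $\norm{M\Gt}<1$. In particular, they produce $\sigma H^\top$ for some $\sigma>0$. Replacing $R$ by $R/\sigma$ gives \eqref{design}.

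\subsection{Proof of Theorem \ref{theorem: stability}}
\label{app: stability}
Choose norms $|\cdot|_v$ and $|\cdot|_x$ in which $M\Gt$ and the power $A^T$ have induced norm at most $\lambda<1$. Let $X(\bar u,v)$ be the initial state of the periodic response to the input generated by fixed $\bar u$ and $v$. This map is linear. Define
\begin{equation*}
V(\bar u)=(I-M\Gt)^{-1}S\nabla\Phi^{(2)}(H\bar u+d)
\end{equation*}
and $\tilde\Phi(u)=\Phi(u,Hu+d)$. By \eqref{design},
\begin{equation*}
\nabla\Phi^{(1)}(\bar u)+R\Gt V(\bar u)=\nabla\tilde\Phi(\bar u).
\end{equation*}
At the start of a period, let
\begin{equation*}
e_1=\norm{\bar u-u^*},\ \ e_2=|v-V(\bar u)|_v,\ \ e_3=|x-X(\bar u,v)|_x.
\end{equation*}
The constants below may depend on $\varepsilon$, but not on $d$, the state or $\eta\in(0,1)$. By \eqref{lifted}, the accumulated measurements satisfy $\bar y=H\bar u+d+\mc{O}(e_3)$ and $w=\Gt v+\mc{O}(e_3)$. Since $\nabla\Phi^{(2)}$ is Lipschitz,
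\begin{align*}
\bar u^+&=\bar u-\eta^2\nabla\tilde\Phi(\bar u)+\eta^2\mc{O}(e_2+e_3),\\
v^+&=v-\eta(I-M\Gt)(v-V(\bar u))+\eta\,\mc{O}(e_3),\\
x^+&=X(\bar u,v)+A^T(x-X(\bar u,v)).
\end{align*}
In particular, $\bar u^+-\bar u=\eta^2\mc{O}(e_1+e_2+e_3)$ and $v^+-v=\eta\,\mc{O}(e_2+e_3)$. The Hessian of $\tilde\Phi$ lies between $mI$ and $L(1+\norm{H}^2)I$. For small $\eta$, the exact gradient step therefore reduces $e_1$ by the factor $1-m\eta^2$. The maps $V$ and $X$ are Lipschitz. We obtain $e^+\leq\Xi e$ entrywise, where, for some constant $c$,
\begin{equation*}
\Xi=\begin{bmatrix}
1-m\eta^2&c\eta^2&c\eta^2\\
c\eta^2&1-(1-\lambda)\eta+c\eta^2&c\eta\\
c\eta^2&c\eta&\lambda+c\eta
\end{bmatrix}.
\end{equation*}
For $b=(1,\eta^{1/2},\eta)$, we have
\begin{equation*}
b-\Xi b=\begin{bmatrix}
m\eta^2-\mc{O}(\eta^{5/2})\\
(1-\lambda)\eta^{3/2}-\mc{O}(\eta^2)\\
(1-\lambda)\eta-\mc{O}(\eta^{3/2})
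\end{bmatrix},
\end{equation*}
which is positive for small $\eta$. Hence $\max_ie_i/b_i$ contracts by a fixed factor in each period. This quantity is bounded above and below by constant multiples of the distance from $(\bar u,v,x)$ to $(u^*,v^*,X(u^*,v^*))$, where $v^*=V(u^*)$. That point is thus a globally exponentially stable fixed point of the period map. This proves admissibility and convergence.

On the limiting trajectory, the ripple $(\varepsilon v^*,\varepsilon\Gt v^*)$ has zero mean. Smoothness of $\Phi$ gives
\begin{equation*}
\bar\Phi(d)\leq\Phi^*(d)+\tfrac L2\varepsilon^2(1+\norm{\Gt}^2)\norm{v^*}^2.
\end{equation*}
Finally, $v^*=(I-M\Gt)^{-1}S\nabla\Phi^{(2)}(y^*)$ and $\norm{\nabla\Phi^{(2)}(y^*)}^2\leq2L\Phi^{(2)}(y^*)\leq2L\Phi^*(d)$. This yields \eqref{ripple cost}.

\subsection{Proof of Lemma \ref{lemma: reduction}}
\label{app: reduction}
The kernel of $P$ is the graph $\{(u,Hu)\}$. Hence every feasible point $z=(u,Hu+d)$ has the same projection $Pz=P(0,d)$. This projection is feasible, and it is nonzero for $d\neq0$.

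Take an admissible controller with finite worst-case ratio $\rho$. Let $\bar z(d)$ be the mean of $(u,y)$ on its periodic trajectory. By exponential stability, the Jacobian of the period map is Schur stable. The implicit function theorem then shows that the periodic trajectory is continuously differentiable in $d$. By Jensen's inequality,
\begin{equation*}
\Phi(\bar z(d))\leq\rho\,\Phi^*(d)\leq\rho\,\Phi(P(0,d)),\qquad d\neq0.
\end{equation*}
Letting $d\to0$ gives $\bar z(0)=0$. Let $Z$ be the derivative of $\bar z$ at $0$. Since $\Phi(z)=\frac12\norm{z}^2+o(\norm{z}^2)$,
\begin{equation}
\label{linear ratio}
\norm{Zd}^2\leq\rho\norm{P(0,d)}^2\quad\text{for all }d.
\end{equation}

Now differentiate the periodic trajectory at $0$ in the direction $d$. Let $\xi_i$ denote the variation of the initial controller state, and let $u_i,y_i\in\bb{R}^T$ denote the variations of the signals over one period. They satisfy \eqref{lifted} and local equations of the form
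\begin{equation*}
\xi_i=A_i\xi_i+B_iy_i,\qquad u_i=C_i\xi_i+D_iy_i.
\end{equation*}
This square linear system is nonsingular, because a solution with $d=0$ gives a periodic trajectory of the stable linearized closed loop. Its solution therefore depends continuously on its coefficients.

An arbitrarily small perturbation makes every $I-A_i$ invertible. Eliminating the $\xi_i$ and separating means from ripples gives
\begin{equation*}
\bar u=\Lambda\bar y+R\tilde y,\qquad\tilde u=S\bar y+M\tilde y,
\end{equation*}
with matrices that are block diagonal over the agents. Multiplying $M$ by a suitable number close to $1$ makes $I-M\Gt$ invertible. Then $\bar u=K\bar y$ with $K\in\mc{K}(\Gt)$, and $(I-HK)\bar y=d$. So $d\mapsto\bar y$ is a bijection, and the perturbed map $Z'$ satisfies
\begin{equation*}
\varrho(K)=\sup_{d\neq0}\norm{Z'd}^2/\norm{P(0,d)}^2.
\end{equation*}
Since $Z'$ can be taken arbitrarily close to $Z$, \eqref{linear ratio} gives $\inf_K\varrho(K)\leq\rho$.

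For the second claim, note that $[I\ \ H^\top]P=0$. For $z=(Ky,y)$, it follows that
\begin{align*}
\norm{(K+H^\top)y}&\leq(1+\norm{H})\norm{z-Pz}\\
&\leq(1+\norm{H})\sqrt{1-1/\varrho(K)}\,\norm{z}.
\end{align*}
Also, $\norm{z}\leq(1+\norm{H}+\norm{K+H^\top})\norm{y}$. Thus $\varrho(K)\to1$ forces $K\to-H^\top$.

\subsection{Proof of Theorem \ref{theorem: main}}
\label{app: main}
We begin with a lemma. It shows that transposition cannot be approximated by a few left and right multiplications plus a map of low rank.

\begin{lemmaappendix}
\label{lemma: transpose}
Let $4T^3\leq N$. Let $U_c,V_c\in\bb{R}^{N\times N}$ for $c=1,\dots,T-1$, and let $\mc{R}$ be a linear map on $\bb{R}^{N\times N}$ of rank at most $NT^2$. Then there is an $X\neq0$ with
\begin{equation*}
\Big\|X^\top+\sum_{c=1}^{T-1}U_cXV_c+\mc{R}(X)\Big\|_F\geq\norm{X}_F.
\end{equation*}
\end{lemmaappendix}
\begin{proof}
Let $l=\lceil N/(2T)\rceil$. Let $\mc{V}\subseteq\bb{R}^N$ be the orthogonal complement of the first $l$ columns of all the $V_c$. Since $N\geq2T^2$,
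\begin{equation*}
\dim\mc{V}\geq N-(T-1)\Big(\frac N{2T}+1\Big)>\frac N2.
\end{equation*}
Consider the matrices whose first $l$ rows lie in $\mc{V}$ and whose other rows vanish. They form a space of dimension greater than $N^2/(4T)\geq NT^2$. This space contains an $X\neq0$ with $\mc{R}(X)=0$. The first $l$ columns of each $XV_c$ vanish, while the first $l$ columns of $X^\top$ have Frobenius norm $\norm{X}_F$.
\end{proof}

For a given $T$, let $\mc{F}_T$ be the real vector space of all pairs $(H,\Gt)$ with the structure described after \eqref{lifted}. Let $\mc{B}_T\subseteq\mc{F}_T$ be the set where $-H^\top$ lies in the closure of $\mc{K}(\Gt)$. By (S1), it is semialgebraic. By Lemma \ref{lemma: reduction}, $\rho_T>1$ outside $\mc{B}_T$.

\emph{Part 1).}
Let $T<\sqrt N$. For fixed $\Gt$, the closure of $\mc{K}(\Gt)$ has dimension at most $NT^2<N^2$. By Fubini's theorem, $\mc{B}_T$ is a null set. By (S2), it lies in the zero set of a nonzero polynomial on $\mc{F}_T$. For the period $T$ of Lemma \ref{lemma: sharp}, Theorem \ref{theorem: stability} gives $\rho_T=1$ outside the zero set of another nonzero polynomial. Hence \eqref{sharp} holds whenever finitely many nonzero polynomials do not vanish, each defined on some $\mc{F}_T$ with $T\leq2\sqrt N$.

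By the inverse discrete Fourier transform, every point of $\mc{F}_T$ comes from a real plant $\sum_{k=0}^{T-1}D_kz^{-k}$. This plant has a stable realization of every order $n\geq N(T-1)$. For $n\geq2N^{3/2}$, each of our polynomials is therefore a nonzero rational function of $(A,B,C,D)$. This proves genericity.

In the $\mc{H}_\infty$ norm, each polynomial is continuous, so the set where it does not vanish is open. This set is also dense, since the polynomial has finitely many zeros on the segment from any stable plant to a plant where it is nonzero. A finite intersection of open dense sets is open and dense.

\emph{Part 2).}
The upper bound follows from Lemma \ref{lemma: explicit} and Theorem \ref{theorem: stability}. For the lower bound, let $4T^3\leq N$ and fix $(A,B,C)$. By Fubini's theorem and (S2), it suffices to show that the matrices $D$ with $(H,\Gt)\in\mc{B}_T$ form a null set.

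Suppose not. By (S2), they contain an open cube $\mc{Q}$. By (S3), there is a semialgebraic choice of parameters $\theta(D,\zeta)$ in \eqref{effective}, for $D\in\mc{Q}$ and $\zeta\in(0,1)$, such that
\begin{equation*}
E(D,\zeta)=H^\top+K\quad\text{satisfies}\quad\norm{E(D,\zeta)}_F\leq\zeta.
\end{equation*}
For fixed $\zeta$, the map $\theta(\cdot,\zeta)$ is differentiable almost everywhere. Adding $X$ to $D$ adds $X$ to $H$. It also adds to $\Gt$ the matrix $\tilde X$ that applies $X$ on each of the $T-1$ channels. By the chain rule,
\begin{equation*}
\begin{split}
\partial_DE\,[X]={}&X^\top+R(I-\Gt M)^{-1}\tilde X(I-M\Gt)^{-1}S\\
&+\partial_\theta K\,[\partial_D\theta\,[X]].
\end{split}
\end{equation*}
The second term has the form $\sum_{c=1}^{T-1}U_cXV_c$. The third has rank at most $NT^2$ as a function of $X$. By Lemma \ref{lemma: transpose}, $\partial_DE$ has operator norm at least $1$ almost everywhere on $\mc{Q}$, for every $\zeta$.

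On the other hand, apply (S4) to the entries of $E$ on the segments of $\mc{Q}$ parallel to a coordinate axis. Each entry is bounded by $\zeta$ and has at most $\kappa$ monotone pieces, with $\kappa$ independent of the segment and of $\zeta$. The absolute value of its derivative thus has integral at most $2\kappa\zeta$ along the segment. By Fubini's theorem, $\int_{\mc{Q}}\norm{\partial_DE}\to0$ as $\zeta\to0$. This is a contradiction.

\subsection{Proof of Theorem \ref{theorem: gap}}
\label{app: gap}
Use the orthogonal coordinates
\begin{equation*}
u'=\frac{u+hy}{\sqrt{1+h^2}},\qquad y'=\frac{y-hu}{\sqrt{1+h^2}}.
\end{equation*}
In these coordinates, the graph $y=Hu$ becomes $y'=\tau Ou'$, and
\begin{equation*}
P=\frac1{1+\tau^2}\begin{bmatrix}\tau^2I&-\tau O^\top\\-\tau O&I\end{bmatrix}.
\end{equation*}

\emph{Upper bound.}
The equilibrium $z$ of the decoupled controller has $u'=0$. Its cost ratio is $\norm{z}^2/\norm{Pz}^2=1+\tau^2$. For small $\eta$, the closed-loop eigenvalues are either close to those of $A$ or of the form $1-\eta\mu+o(\eta)$. Here $\mu$ is an eigenvalue of $I+hH=(1+h^2)(I-h\tau O)^{-1}$ and has positive real part. So the controller is admissible.

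\emph{Lower bound.}
We may assume $T\leq\sqrt N$, since otherwise the left side of \eqref{gap} is at most $1$. For $K\in\mc{K}(\Gt)$, let $Q$ be the orthogonal projector onto $\{(Ky,y)\}$, with blocks $Q_{ij}$ in the new coordinates. Summing over an orthonormal basis of this subspace, and using $\tr Q=N$ and $\tau\leq1$, we get
\begin{equation}
\label{trace}
\frac N{\varrho(K)}\leq\langle Q,P\rangle\leq\frac{N-2\tau\langle Q_{21},O\rangle}{1+\tau^2}.
\end{equation}
Also, $Q_{21}^\top Q_{21}=Q_{11}-Q_{11}^2\preceq I/4$, so $\norm{Q_{21}}_F^2\leq N/4$. We condition on $\Gt$ and bound $-\langle Q_{21},O\rangle$ uniformly in $\theta$.

First we reduce to finitely many matrices. Let $\nu=NT^2$ and $\Delta=\det(I-M\Gt)$. The range of $Q$ is spanned by the columns of $Y=(\Delta K,\Delta I)\in\bb{R}^{2N\times N}$, whose entries are polynomials in $\theta$ of degree at most $NT$. Since the projector is $Y(Y^\top Y)^{-1}Y^\top$, the entries of $Q_{21}$ are quotients $f_{ij}/f$ of polynomials of degree at most $2N^2T$. The denominator $f=\det(Y^\top Y)$ is positive where $\Delta\neq0$.

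By Warren's theorem \cite{warren}, in the form given in \cite{goldberg}, $J\geq\nu$ polynomials of degree at most $\varkappa$ in $\nu$ real variables have at most $(8e\varkappa J/\nu)^\nu$ sign patterns in $\{-,0,+\}^J$. Apply this to the polynomials $f_{ij}-(l/N)f$ with integers $|l|\leq N$. Here $\nu\leq J\leq3N^3$, so there are at most $(48eN^4)^\nu\leq N^{8\nu}$ patterns. Choose one matrix $Q_{21}$ for each pattern that occurs with $\Delta\neq0$. Every $Q_{21}$ is within $1/N$ of a chosen matrix in each entry. Their inner products with $O$ then differ by at most $\sqrt N$.

Next we bound a single inner product by comparison with a Gaussian matrix, as in \cite{marcus}. Write a standard Gaussian matrix as $\Gamma=OW$, where $W=(\Gamma^\top\Gamma)^{1/2}$ is independent of $O$. By invariance, $\bb{E}W=c_NI$. We have $\bb{E}\tr W^2=N^2$ and $\bb{E}\tr W^4=N^2(2N+1)$. H\"older's inequality gives $c_N^2\geq N^2/(2N+1)\geq N/3$. For a fixed $X$ with $\norm{X}_F^2\leq N/4$, Jensen's inequality yields
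\begin{equation*}
\bb{E}e^{\sigma\langle X,O\rangle}\leq\bb{E}e^{\sigma\langle X,\Gamma\rangle/c_N}\leq e^{3\sigma^2/8}\quad\text{for all }\sigma\in\bb{R}.
\end{equation*}
Hence, for $s>0$, the event $-\langle X,O\rangle>s$ has probability at most $e^{-2s^2/3}$.

Take $s=4\sqrt{\nu\ln N}$ and a union bound over the chosen matrices, which depend only on $\Gt$. With probability at least $1-N^{-\nu}\geq1-N^{-N}$, every $K\in\mc{K}(\Gt)$ satisfies
\begin{equation*}
-\langle Q_{21},O\rangle\leq4T\sqrt{N\ln N}+\sqrt N\leq5T\sqrt{N\ln N}.
\end{equation*}
Together with \eqref{trace} and Lemma \ref{lemma: reduction}, this proves the lower bound in \eqref{gap}.

\end{document}
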